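\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\at}[1]{^{\langle #1\rangle}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of global convergence for over-parameterized EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expectation Maximization (EM) can stall at a spurious fixed point even for a symmetric mixture of two Gaussians with known weights. Xu, Hsu and Maleki showed that the obstacle disappears when the weights are estimated along with the mean: in every dimension, population EM then reaches the true parameters from almost every initial mean, eventually at a geometric rate. We give a short, self-contained proof of their full theorem. The main observation is that, at a non-degenerate fixed point, the ratio of the true density to the fitted density is a convex or concave function of the posterior mean of the label. The fixed-point equations make the deviation of this ratio from one orthogonal to the affine functions and to one strictly convex function, and this forces the two densities to agree. The only other tools are calculus, Jensen's inequality and Gaussian integration by parts.
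\end{abstract}

\section{Introduction}

A symmetric two-component Gaussian mixture on $\R^d$ is a distribution of the form
\begin{equation}\label{eq:model}
  w_1^*\,\mathcal N(\theta^*,I)+w_2^*\,\mathcal N(-\theta^*,I),
  \qquad w_1^*\ge w_2^*>0,\quad w_1^*+w_2^*=1,\quad \theta^*\neq0 .
\end{equation}
Its parameters are commonly fitted by Expectation Maximization (EM). If the weights are known, one can either hold them at their true values or ignore this knowledge and let EM update them. \citet{xu2018} discovered that the second, over-parameterized, algorithm is the more reliable one. With infinitely many samples, it recovers the mixture from every initial mean that is not orthogonal to $\theta^*$, whereas the first can converge to a wrong answer. What makes one redundant parameter enough to remove every trap?

The original proof follows the iterates in detail. In dimension one, it compares the fixed-point curves of the two updates with a reference curve, using term-by-term estimates of power series, and builds a potential function piecewise on ten regions. A further argument treats higher dimensions as a drifting sequence of one-dimensional problems, and the case of equal weights is quoted from earlier work. In this paper we prove the same theorem without any of these steps.
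\begin{enumerate}
  \item We show by a convexity argument that every fixed point of EM with two distinct components of positive weight is the true mixture. The argument is the same in every dimension, and it shows where the extra parameter is used.
  \item We deduce global convergence, identify the limit from the sign of the initialization, and obtain the geometric rate. Equal weights are included, and no earlier result about EM is assumed.
\end{enumerate}

\paragraph{Related work.}
For equal weights, global convergence is due to \citet{xu2016} and \citet{daskalakis2017}. For unequal weights, \citet{weinberger2021} analyze the mean update with the weight held fixed, and the weight update with the mean held fixed; we use the same hyperbolic-tangent notation as they do. We know of no proof of the full theorem for the joint iteration other than that of \citet{xu2018}. Several ingredients below have counterparts in that paper: identity~\eqref{eq:stein} and the invariant region (their Lemma~1 and its proof), the expectation in~\eqref{eq:boundary} (the proof of their Theorem~3), and linearization at the true parameters. We derive each of them anew. They obtain the list of fixed points as a consequence of convergence, and we argue in the opposite direction.

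The closest work in method is that of \citet{balanov2026}. They prove global convergence of EM for univariate mixtures with any number of components, when all means and weights are free. They exclude spurious stationary points by comparing the number of stationarity conditions with the number of sign changes of the difference of two densities, using the generalized Descartes rule and the strong variation-diminishing property of the Gaussian kernel. Their theorem does not contain the one proved here: it concerns a different iteration, in which the means are not tied to be opposite, it is one-dimensional, and it gives no rate. Our Lemma~\ref{lem:fixed} rests on the same principle of counting sign changes, but one second derivative replaces both zero-counting theorems. Its last step, subtracting a chord from a convex function, is the classical device of \citet{karlin1963}.

The overall plan is also standard. Likelihood ascent and the description of the local rate by missing information go back to \citet{dempster1977}; see \citet{redner1984} for mixtures. \citet{wu1983} derives convergence of EM from vanishing steps and isolated stationary points. Listing the fixed points and then excluding the wrong ones is the approach of \citet{nagarajan2019} for truncated mixtures and of \citet{dagan2022} for latent trees, and \citet{chen2020} apply Gaussian integration by parts to the stationarity equations of mixtures.

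\section{Theoretical results}

We first define the iteration, then state the theorem and the three lemmas on which it rests.

\subsection{Population EM}\label{sec:setup}

Write a sample from~\eqref{eq:model} as $Y=S\theta^*+Z$, where $Z\sim\mathcal N(0,I)$ is independent of the label $S\in\{\pm1\}$ and $\Pr(S=1)=w_1^*$. The algorithm, called Population $\mathrm{EM}_2$ by \citet{xu2018}, starts from a mean $\theta\at0$ and the weights $w_1\at0=w_2\at0=1/2$. It repeats the update
\begin{equation}\label{eq:em}
  w_1^+=1-w_2^+=\E\left[\frac{w_1e^{\dotp{\theta,Y}}}{w_1e^{\dotp{\theta,Y}}+w_2e^{-\dotp{\theta,Y}}}\right],
  \qquad
  \theta^+=\E\left[\frac{w_1e^{\dotp{\theta,Y}}-w_2e^{-\dotp{\theta,Y}}}{w_1e^{\dotp{\theta,Y}}+w_2e^{-\dotp{\theta,Y}}}\,Y\right].
\end{equation}

We encode the weights by $m=w_1-w_2$, and write $x=(\theta,m)\in\R^d\times[-1,1]$ and $x^*=(\theta^*,m^*)$. With $\phi$ the standard Gaussian density, the fitted density and the fitted posterior mean of the label are
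\[
  f_x(y)=w_1\phi(y-\theta)+w_2\phi(y+\theta),
  \qquad
  \tau_x(y)=\frac{w_1\phi(y-\theta)-w_2\phi(y+\theta)}{f_x(y)} .
\]
We put $f^*=f_{x^*}$, and abbreviate $\tau_x(y)$ or $\tau_x(Y)$ to $\tau$. For $|m|<1$ and $b=\artanh m$, the definitions give
\begin{equation}\label{eq:tau}
  \tau=\tanh(\dotp{\theta,y}+b),
  \qquad
  \frac{\phi(y\mp\theta)}{f_x(y)}=\frac{1\pm\tau}{1\pm m}.
\end{equation}
In this notation, \eqref{eq:em} reads
\[
  x^+=M(x):=\E[\tau V],\qquad V=(Y,1)\in\R^{d+1}.
\]
Since $|\tau|\le1$, the map $M$ is bounded and, by dominated convergence, continuous on $\R^d\times[-1,1]$. It is odd, because $\tau_{-x}=-\tau_x$. If $|m|<1$, then $|\tau|<1$ and so $|m^+|<1$.

We need two identities. Integrating the numerator of $\tau$ gives $\int(y,1)\,\tau f_x\dif y=x$, so
\begin{equation}\label{eq:step}
  M(x)-x=\int (y,1)\,\tau\,(f^*-f_x)\dif y .
\end{equation}
In particular, $M(x^*)=x^*$. For $|m|<1$, Gaussian integration by parts gives $\E[\tau Z]=\E[1-\tau^2]\,\theta$, so
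\begin{equation}\label{eq:stein}
  \theta^+=\E[S\tau]\,\theta^*+\E[1-\tau^2]\,\theta .
\end{equation}

\subsection{Main theoretical result}

The following is Theorem~2 of \citet{xu2018}.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $w_1^*\in[1/2,1)$. Run~\eqref{eq:em} from equal weights and any $\theta\at0$ with $\dotp{\theta\at0,\theta^*}\ne0$, and define
\[
  e_t=
  \begin{cases}
    \|\theta\at t-\theta^*\|^2+|w_1\at t-w_1^*|^2 & \text{if }\dotp{\theta\at0,\theta^*}>0,\\[2pt]
    \|\theta\at t+\theta^*\|^2+|w_1\at t-w_2^*|^2 & \text{if }\dotp{\theta\at0,\theta^*}<0.
  \end{cases}
\]
Then $e_t\to0$. Moreover, there are $\rho\in(0,1)$ and $T<\infty$ such that $e_{t+1}\le\rho^{\,t-T}e_T$ for all $t>T$.
\end{theorem}

The constant $\rho$ produced by the proof depends only on $(\theta^*,w_1^*)$.

\subsection{Roadmap of the proof for Theorem~\ref{thm:main}}

Since $M$ is odd and $m\at0=0$, negating $\theta\at0$ negates every iterate $x\at t$ and leaves $e_t$ unchanged. We therefore assume from now on that $\dotp{\theta\at0,\theta^*}>0$. The first lemma keeps the iterates on this side of the hyperplane and pushes them away from the origin.

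\begin{lemma}[Proved in Appendix~\ref{app:sign}]\label{lem:sign}
There is a continuous function $\lambda>0$ on $\R^d\times(-1,1)$, with $\lambda(0)>1$, such that whenever $\dotp{\theta,\theta^*}>0$ and $0\le m<1$,
\[
  m^+\ge0\qquad\text{and}\qquad \dotp{\theta^+,\theta^*}\ge\lambda(x)\,\dotp{\theta,\theta^*}.
\]
If in addition $m=m^*=0$, then $m^+=0$.
\end{lemma}

The second is the usual ascent property of EM. It implies that the iterates can accumulate only at fixed points.

\begin{lemma}[Proved in Appendix~\ref{app:ascent}]\label{lem:ascent}
Let $L(x)=\E\log f_x(Y)$. If $|m|<1$, then $L(x^+)-L(x)\ge\frac12\|x^+-x\|^2$.
\end{lemma}

The third lemma is the heart of the proof.

\begin{lemma}[Proved in Appendix~\ref{app:fixed}]\label{lem:fixed}
If $M(x)=x$, $\theta\ne0$ and $|m|<1$, then $x=\pm x^*$.
\end{lemma}

Together, the lemmas leave at most two possible limits besides $x^*$, namely the origin and the single-Gaussian fit $(m^*\theta^*,1)$. The inner product $\dotp{\theta,\theta^*}$ grows near the first and the weight $w_2$ grows near the second, so neither is the limit (Appendix~\ref{app:global}). The rate follows by expressing the derivative of $M$ at $x^*$ through two covariance matrices (Appendix~\ref{app:rate}).

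\begin{remark}
The proof of Lemma~\ref{lem:fixed} explains the benefit of over-parameterization. Along the direction of $\theta$, the difference $f^*-f_x$ changes sign at most twice, and we match its sign pattern by a combination of three test functions. Normalization supplies one of them and the mean update supplies another. The third comes from the weight update, and is lost when the weights are frozen.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:main}}

We prove the three lemmas in turn, and then the two assertions of the theorem.

\subsection{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

Let $a=\dotp{\theta,\theta^*}>0$, and note that $b=\artanh m\ge0$. The function $g(s)=\E\tanh(s+\dotp{\theta,Z})$ is odd and increasing, and $\E[\tau\mid S]=g(b+Sa)$. Since $g(b+a)\ge0$ and $w_1^*\ge w_2^*$,
\begin{align*}
  m^+&=w_1^*g(b+a)+w_2^*g(b-a)\ \ge\ w_2^*\bigl(g(a+b)-g(a-b)\bigr)\ \ge\ 0,\\
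  \E[S\tau]&=w_1^*g(b+a)-w_2^*g(b-a)\ \ge\ w_2^*\bigl(g(b+a)-g(b-a)\bigr)
  \ =\ w_2^*\,a\int_{-1}^1 g'(b+sa)\dif s .
\end{align*}
Taking the inner product of~\eqref{eq:stein} with $\theta^*$ now gives $\dotp{\theta^+,\theta^*}\ge\lambda(x)\,a$, where
\[
  \lambda(x)=\E[1-\tau^2]+w_2^*\|\theta^*\|^2\int_{-1}^1\E\sech^2\bigl(b+sa+\dotp{\theta,Z}\bigr)\dif s .
\]
This formula defines a positive continuous function on $\R^d\times(-1,1)$, and $\lambda(0)=1+2w_2^*\|\theta^*\|^2>1$. Finally, if $m=m^*=0$, then $m^+=\frac12(g(a)+g(-a))=0$. \qed

\subsection{Proof of Lemma~\ref{lem:ascent}}\label{app:ascent}

The function $L$ is finite because $|\log f_x(y)|$ grows at most quadratically in $y$. By~\eqref{eq:tau},
\[
  \frac{f_{x^+}(y)}{f_x(y)}
  =\sum_{s=\pm1}\frac{1+s\tau}{2}\cdot\frac{1+sm^+}{1+sm}\cdot\frac{\phi(y-s\theta^+)}{\phi(y-s\theta)} .
\]
Apply Jensen's inequality to the logarithm, with weights $(1\pm\tau)/2$, and take expectations. Since $\E\tau=m^+$ and $\E[\tau Y]=\theta^+$, we obtain
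\[
  L(x^+)-L(x)\ \ge\ \sum_{s=\pm1}\frac{1+sm^+}{2}\log\frac{1+sm^+}{1+sm}
  \ +\ \left(\dotp{\theta^+,\theta^+-\theta}-\frac{\|\theta^+\|^2-\|\theta\|^2}{2}\right).
\]
The term in parentheses equals $\frac12\|\theta^+-\theta\|^2$. As a function of $m^+$, the sum vanishes at $m$ together with its derivative, and its second derivative is $1/(1-(m^+)^2)\ge1$. So the sum is at least $\frac12(m^+-m)^2$. \qed

\subsection{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

At a fixed point, \eqref{eq:stein} becomes $\E[\tau^2]\,\theta=\E[S\tau]\,\theta^*$. The left side is nonzero, so $\theta^*=c\,\theta$ for some $c\ne0$. Replacing $x$ by $-x$ if necessary, we may assume $c>0$.

\emph{The density ratio is convex or concave in $\tau$.}
Put $p=(1+c)/2$ and $q=(1-c)/2$. Since $p+q=1$ and $p-q=c$, the function $\phi(y\mp c\theta)$ is a positive constant times $\phi(y\mp\theta)^p\,\phi(y\pm\theta)^q$. Dividing by $f_x=f_x^pf_x^q$ and using~\eqref{eq:tau}, we find constants $A,B>0$ such that
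\[
  \frac{f^*}{f_x}=R(\tau),\qquad R(u)=A(1+u)^p(1-u)^q+B(1-u)^p(1+u)^q,\qquad -1<u<1 .
\]
Differentiating either term twice multiplies it by $-pq\,\bigl(\frac1{1+u}+\frac1{1-u}\bigr)^2$. Hence
\begin{equation}\label{eq:convex}
  R''(u)=\frac{c^2-1}{(1-u^2)^2}\,R(u).
\end{equation}
As $R>0$, one of the two functions $\pm(R-1)$ is convex. Call it $\Delta$, so that $\Delta(\tau)f_x=\pm(f^*-f_x)$.

\emph{Three orthogonality relations.}
Let $\psi(u)=u\artanh u$. This function is strictly convex, since $\psi''(u)=2/(1-u^2)^2$. We claim that
\begin{equation}\label{eq:orth}
  \int h(\tau)\,\Delta(\tau)\,f_x\dif y=0\qquad\text{for every }h\in\operatorname{span}\{1,\,u,\,\psi(u)\}.
\end{equation}
For $h=1$, this holds because $f^*$ and $f_x$ are densities. For $h=u$, it is the last coordinate of~\eqref{eq:step}. For $h=\psi$, it is the inner product of~\eqref{eq:step} with $(\theta,b)$, because $\psi(\tau)=(\dotp{\theta,y}+b)\,\tau$.

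\emph{Matching signs.}
By convexity, $J=\{u:\Delta(u)<0\}$ is an open subinterval of $(-1,1)$, possibly empty. The span in~\eqref{eq:orth} contains a function $h$ that is negative exactly on $J$ and has at most two zeros:
\begin{itemize}
  \item if $J$ is empty or is all of $(-1,1)$, take $h=1$ or $h=-1$, respectively;
  \item if $J$ has exactly one endpoint $u_1$ in $(-1,1)$, take $h=\pm(u-u_1)$ with the appropriate sign;
  \item if $J$ has both endpoints in $(-1,1)$, take $\psi$ minus the affine function that agrees with $\psi$ at these two points.
\end{itemize}
The integrand in~\eqref{eq:orth} is then continuous and nonnegative, so it vanishes identically. Since $\theta\neq0$, the function $\tau$ takes every value in $(-1,1)$. Thus $h\Delta\equiv0$, and $\Delta\equiv0$ by continuity.

We have shown that $R\equiv1$, that is, $f_x=f^*$. Now~\eqref{eq:convex} gives $c=1$, so $\theta=\theta^*$. The two densities have means $m\theta^*$ and $m^*\theta^*$, so $m=m^*$. \qed

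\subsection{Global convergence}\label{app:global}

By Lemma~\ref{lem:sign} and induction, $\dotp{\theta\at t,\theta^*}>0$ and $0\le m\at t<1$ for all $t$; if $m^*=0$, then $m\at t=0$ for all $t$. Since $f_x\le1$, we have $L\le0$, and summing Lemma~\ref{lem:ascent} over $t$ shows that $\|x\at{t+1}-x\at t\|\to0$. By continuity of $M$, every limit point $x=(\theta,m)$ of the bounded sequence $(x\at t)$ is a fixed point with $\dotp{\theta,\theta^*}\ge0$ and $m\ge0$.

If $\theta\ne0$ and $m<1$, then $x=x^*$ by Lemma~\ref{lem:fixed}. If instead $\theta=0$ or $m=1$, then $\tau\equiv m$, so $\theta=m\mu$ with $\mu=\E Y=m^*\theta^*$. When $m^*=0$, we know that $m=0$, so $x=0$. When $m^*>0$, we get $x=0$ or $x=(\mu,1)$. The only possible limit points are therefore
\[
  x^*,\qquad 0,\qquad\text{and, if }m^*>0,\quad(\mu,1).
\]
Surround these points by disjoint closed balls. The sequence eventually stays in their union, and its steps are eventually shorter than the gaps between them. So it has only one limit point, and it converges.

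Suppose that $x\at t\to0$. Then $\lambda(x\at t)>1$ for large $t$, so the positive numbers $\dotp{\theta\at t,\theta^*}$ eventually increase. This is impossible, since they tend to $0$.

Suppose that $m^*>0$ and $x\at t\to(\mu,1)$. By~\eqref{eq:tau},
\[
  \frac{1-m\at{t+1}}{1-m\at t}=\E\left[\frac{\phi(Y+\theta\at t)}{f_{x\at t}(Y)}\right],
\]
and the expression in brackets tends pointwise to $e^{-2\dotp{\mu,Y}}$. By Fatou's lemma, the lower limit of the ratio is at least
\begin{equation}\label{eq:boundary}
  \E\, e^{-2\dotp{\mu,Y}}
  =e^{2\|\mu\|^2}\,\E\, e^{-2S\dotp{\mu,\theta^*}}
  >e^{2\|\mu\|^2}\,e^{-2m^*\dotp{\mu,\theta^*}}=1 .
\end{equation}
Here Jensen's inequality is strict because $S$ is not constant and $\dotp{\mu,\theta^*}\ne0$. So the positive numbers $1-m\at t$ eventually increase, which is again impossible.

Hence $x\at t\to x^*$, and $e_t=\|\theta\at t-\theta^*\|^2+\frac14(m\at t-m^*)^2\to0$.

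\subsection{Geometric convergence}\label{app:rate}

In this subsection, $\tau=\tau_{x^*}$. By~\eqref{eq:tau}, $M(x)=\E[V\tanh\dotp{(\theta,\artanh m),V}]$ near $x^*$. Since $\E\|V\|^2<\infty$, we may differentiate under the expectation. The derivative of $M$ at $x^*$ is $ND^{-1}$, where
\[
  N=\E\bigl[(1-\tau^2)VV^\top\bigr]\succeq0,\qquad D=\diag\bigl(1,\dots,1,\,1-(m^*)^2\bigr)\succ0 .
\]
The vector $SV=(\theta^*+SZ,\,S)$ has mean $x^*$ and covariance $D$, because $SZ$ is standard Gaussian and independent of $S$. Thus $D=\E[VV^\top]-x^*x^{*\top}$. The vector $\tau V$ also has mean $M(x^*)=x^*$, so
\[
  D-N=\E[\tau^2VV^\top]-x^*x^{*\top}=\Cov(\tau V).
\]
This matrix is positive definite. Indeed, if $\dotp{v,\tau V}$ has variance zero, then the continuous function $\tau(y)\dotp{v,(y,1)}$ is constant on $\R^d$. The zero set of $\tau$ is a hyperplane, so the constant is $0$, and $\dotp{v,(y,1)}=0$ off that hyperplane. Hence $v=0$.

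Therefore $0\preceq D^{-1/2}ND^{-1/2}\prec I$. In the norm $\|v\|_D=\|D^{-1/2}v\|$, the derivative $ND^{-1}$ thus has operator norm $\rho_0<1$. Fix $\rho\in(\rho_0,1)$. Since $x\at t\to x^*=M(x^*)$,
\[
  \|x\at{t+1}-x^*\|_D\le\rho\,\|x\at t-x^*\|_D\qquad\text{for all large }t,
\]
and so $e_t=O(\rho^{2t})$. The nonnegative sequence $e_t/\rho^t$ then tends to $0$, so it attains its maximum at some index $T$. For every $t>T$, it follows that
\[
  e_{t+1}\le\rho^{\,t+1-T}e_T\le\rho^{\,t-T}e_T ,
\]
which proves Theorem~\ref{thm:main}. \qed

\end{document}
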